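# Learning the Critical Point: What Likelihood Training Finds in a Partially Labeled Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to label the nodes of a network is to fit an attractive Markov Random Field to the few known labels, by joint likelihood or by node conditional likelihood. We ask which edge weight these objectives return. We study random regular networks with $m\ge3$ planted communities, where one weight $w^*$ describes the neighborhoods correctly and a small fraction $p$ of the labels is observed.

Once $w^*$ exceeds the critical weight $w_c$ of the Potts model, neither objective learns it. The joint likelihood estimate converges exactly to $w_c$, whatever the homophily. The conditional likelihood estimate is $w_c+Kp+o(p)$ for an explicit $K$. This is the phase transition of the model conditioned on the labels. If that model is deployed with slightly fewer labels, it gives almost all nodes the same label, with confidence about $1-1/m$ and accuracy about $1/m$. In contrast, conditional likelihood on pruned mini-graphs, originally proposed to save computation, learns $w^*$ and is calibrated.

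**Categories and Subject Descriptors**

I.2.6 [Artificial Intelligence]: Parameter Learning

**Keywords**

selective prediction; conditional likelihood; Potts model; phase transitions

## 1. INTRODUCTION

Selective node labeling, introduced by Chaudhari, Avadhanula and Sarawagi [2], asks for as many predictions as possible at a prescribed accuracy $\sigma$. It therefore needs calibrated confidences. They found that a Markov Random Field (MRF) trained by joint likelihood (JL) was poorly calibrated, and they proposed node conditional likelihood (NCL), which scores each known label given all the others. To make NCL affordable, they evaluated each term on a pruned mini-graph.

Both objectives are consistent when the labels are sampled from the MRF. In a social network, however, homophily often arises the other way around: users have locations or ages first, and links form preferentially among similar users. An attractive MRF can describe the neighborhoods of such a network exactly while being wrong about the network as a whole. What does training learn in this case?

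We answer this for $d$-regular networks with $m$ equal communities, where $m,d\ge3$. Let $w^*$ be the locally correct edge weight, and put

$$w_c=\log\frac{m-2}{(m-1)^{1-2/d}-1},\qquad K=\frac{2\log(m-1)}{d\,\bigl(1-(m-1)^{2/d-1}\bigr)}.$$

Suppose $w^*>w_c$, fix a small label density $p$, and let the network grow.

First, *JL learns the critical point*. Its maximizer converges to $w_c$, which depends on neither $w^*$ nor $p$ (Theorem 6.1). The trained model makes only a bounded number of confident predictions per observed label.

Second, *NCL learns the critical point of the conditioned model*, namely $w_c+Kp+o(p)$ (Theorem 6.2). It raises the weight until the observed labels can only just prevent a global consensus. With slightly fewer labels that consensus forms, and the confident predictions are no better than chance (Theorem 6.3).

Third, *pruning changes what is learned*. On mini-graphs of any fixed radius, NCL converges to $w^*$ and is calibrated (Theorem 4.1).

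The condition $w^*>w_c$ is mild. The datasets of [2] have label counts and mean degrees near $(m,d)=(10,19)$ and $(2113,7)$. In our model with these parameters and half of the edges inside communities, $w^*$ is $2.20$ and $7.66$, while $w_c$ is $0.26$ and $2.19$.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 treats the pruned model and Section 5 the full model. The main theorems are in Section 6, and Section 7 concludes.

## 2. PROBLEM SETUP AND NOTATIONS

Fix $m,d\ge3$ and $0<w^*<W$. On a graph $G=(V,E)$ with $n$ nodes, the MRF with weight $w\in[0,W]$ is

$$P_w(x)=e^{wF(x)}/Z(w),\qquad x\in[m]^V,\tag{1}$$

where $F(x)$ counts the edges whose endpoints have equal labels. Write $\theta=\theta(w)=\frac{e^w-1}{e^w+m-1}$ and $\theta_*=\theta(w^*)$. The probability of a label at one node, given the labels of any other nodes, is at least $b=e^{-dW}/m$.

**The network.** Let $n$ be a multiple of $2m$. The true labels $c$ split $V$ into equal classes $V_1,\dots,V_m$. Put

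$$Q(a,a')=m^{-2}\bigl(1+\theta_*(m\mathbf 1[a=a']-1)\bigr).$$

Each node has $d$ half-edges. The multigraph $G$ is a uniform pairing of the half-edges, subject to having $2\lfloor dnQ(a,a')/2\rfloor$ edges between $V_a$ and $V_{a'}$ for all $a\ne a'$. Each node is observed independently with probability $p\in(0,1)$. Let $\mathcal O$ be the observed set, $k=|\mathcal O|$, and $\mathcal C=\{x:x_{\mathcal O}=c_{\mathcal O}\}$.

Locally, $(G,c)$ converges to the $d$-regular tree labeled by the Markov chain with edge law $Q$. On every finite subtree this chain is exactly (1) with weight $w^*$.

**The objectives.** For any node $u$, let $\mu_u$ be the law of $x_u$ under $P_w$ given $x_{\mathcal O-u}=c_{\mathcal O-u}$. Let $\mu_{u,r}$ be the same law computed in the ball of radius $r$ around $u$. The objectives are

$$\mathrm{JL}(w)=\log P_w(\mathcal C),\quad \mathrm{NCL}(w)=\sum_{i\in\mathcal O}\log\mu_i(c_i),\quad \mathrm{NCL}_r(w)=\sum_{i\in\mathcal O}\log\mu_{i,r}(c_i).$$

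Let $\hat w_{\rm JL}$, $\hat w_{\rm NCL}$ and $\hat w_r$ be any maximizers over $[0,W]$. The prediction at a node is its most probable label, and its confidence is the probability of that label.

**Conventions.** The norm $\|\cdot\|$ is the maximum norm. We let $n\to\infty$ with everything else fixed. An event holds *w.h.p.* if its probability tends to one, and *w.o.p.* if it fails with probability $O(n^{-j})$ for every $j$. Constants written $C$ or $O(\cdot)$ depend only on $m,d,w^*,W$, except in estimates of powers of $n$.

Moving $w$ by $n^{-3}$ changes every conditional probability by a factor $1+O(n^{-2})$. We may therefore restrict $w$ to a grid of that mesh, on which w.o.p. estimates hold simultaneously.

We use two standard properties of pairing models (see [19] for the switching and counting arguments).

- **(G1)** A function that changes by a bounded amount when two edges are switched, or when one node enters $\mathcal O$, deviates from its mean by $t$ with probability at most $2e^{-\Omega(t^2/n)}$. In particular, the empirical law of labeled balls concentrates exponentially around the tree law. The same holds for any fixed number of classes and any positive edge law.
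- **(G2)** For each $\iota>0$ there is $\gamma>0$ such that w.h.p. every set $A$ of at most $\gamma n$ nodes spans at most $(1+\iota)|A|$ edges.

## 3. EXISTING/RELATED RESULTS

### 3.1 Training on one network

The consistency theory assumes that the labels come from the MRF. This includes maximum likelihood for partially observed lattice fields [4] and pseudo-likelihood for fully observed Ising and Potts models [1, 14]. For block models, the correct posterior has an extra global term that keeps the classes balanced [5], and local inference from a few labels is analyzed in [12]. Model (1) lacks that term. The resulting over-propagation is familiar in relational learning [15, 20].

The closest precedent we know is by Tanaka et al. [17]. Using loopy belief propagation on images, they show numerically that the first-order Potts transition interferes with maximizing the marginal likelihood. Mastromatteo and Marsili [13] give an information-geometric reason for inferred models to lie near critical points. Wainwright [18] shows that training and predicting with the same approximation can be beneficial. None of these determines the limit of exact JL or NCL.

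When all labels are observed, it is elementary that JL stops at $w_c$, but only if the fraction of agreeing edges falls inside the jump of the model's mean at $w_c$. With few labels we show that it stops there for every $w^*>w_c$.

### 3.2 The Potts model on regular graphs

For a symmetric law $\nu$ on $[m]^2$ with marginal $\pi$, the Bethe functional is

$$\Psi_w(\nu)=\tfrac d2\bigl(H(\nu)+w\operatorname{tr}\nu\bigr)-(d-1)H(\pi),$$

where $H$ is entropy. The *disordered* law is $\nu^0(\ell,\ell')\propto e^{w\mathbf 1[\ell=\ell']}$. For $w\ge w_c$, let $z$ be the largest fixed point of

$$z\mapsto\Bigl(\frac{e^wz+m-1}{z+e^w+m-2}\Bigr)^{d-1}.\tag{2}$$

The *ordered* laws are $\nu^j(\ell,\ell')\propto z^{\mathbf 1[\ell=j]+\mathbf 1[\ell'=j]}e^{w\mathbf 1[\ell=\ell']}$ for $j\in[m]$. For $w<w_c$ we give them their values at $w_c$. Let $\pi^j$ be the marginal of $\nu^j$. We use three known facts.

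**(F1)** ([9]; see also [3, Sections 1.3 and 2.2].) The maximizers of $\Psi_w$ are $\nu^0$ for $w<w_c$, the laws $\nu^1,\dots,\nu^m$ for $w>w_c$, and all $m+1$ laws at $w_c$. The fixed point $z$ is continuous and increasing in $w\ge w_c$, and equals $(m-1)^{2-2/d}$ at $w_c$.

**(F2)** ([16, Theorem 5.2].) The partition function of a ferromagnetic Potts model without fields is at least its Bethe partition function. Put $\phi(w)=\max\Psi_w$. Deleting the $o(n)$ loops and repeated edges of $G$ gives $\log Z(w)\ge n\phi(w)-o(n)$ w.o.p.

**(F3)** (Edwards–Sokal coupling; see [11].) Draw $x$ from $P_w(\cdot\mid\mathcal C)$ and open each agreeing edge independently with probability $1-e^{-w}$. The set $\omega$ of open edges has weight $(e^w-1)^{|\omega|}m^{k_0(\omega)}$, where $k_0$ counts the clusters that avoid $\mathcal O$. The weight is zero if some cluster contains two different observed labels. Given $\omega$, the clusters that avoid $\mathcal O$ have independent uniform labels.

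Put $\phi_0(w)=\Psi_w(\nu^0)=\log m+\frac d2\log\frac{e^w+m-1}{m}$, and let $\mathbb P_\theta$ be independent edge percolation with parameter $\theta$. Rearranging the weights in (F3) gives

$$Z(w)P_w(\mathcal C)=e^{n\phi_0(w)}m^{-k}\sum_\omega\mathbb P_\theta(\omega)\prod_{S}f(S).\tag{3}$$

The product is over clusters. A cluster $S$ with $e(S)$ open edges has $f(S)=m^{e(S)-|S|+\max(1,|S\cap\mathcal O|)}\ge1$ if its observed labels agree, and $f(S)=0$ otherwise.

Two quantities will compete:

$$\Delta(w)=\phi(w)-\phi_0(w),\qquad \Gamma(w)=-\frac1m\sum_\ell\log\bigl(m\pi^1(\ell)\bigr)>0 .$$

The first is the gain per node from ordering. The second will turn out to be its cost per observed label. By (F1), $\Delta$ vanishes on $[0,w_c]$ and is positive afterwards. Its right derivative at $w_c$ is $L=\frac d2(\operatorname{tr}\nu^1-\operatorname{tr}\nu^0)$. With $y=(m-1)^{2/d}$, substitution at $w_c$ gives

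$$\pi^1(1)=1-\frac1m,\qquad L=\frac{d(m-2)}{2m}\Bigl(1-\frac{y}{m-1}\Bigr),\qquad \Gamma(w_c)=\frac{m-2}{m}\log(m-1)=KL.\tag{4}$$

Also $\theta(w_c)=y^{(d-2)/2}/(1+y+\dots+y^{d-2})$, which is less than $1/(d-1)$ by the AM–GM inequality. We fix $w_1>w_c$ such that $\theta_1=\theta(w_1)<1/(d-1)$. If $w^*>w_c$, we also require $w_1<w^*$. Enlarging $W$ if necessary, we assume $w_1<W$; the conclusions then also hold on the original range.

## 4. THE PRUNED MODEL

In this section we work on the labeled tree, with the root $o$ treated as unobserved. For a finite subtree $\Lambda\ni o$, let $\mu_\Lambda$ be the root marginal in $\Lambda$ given the observed labels. Write $\mu_r$ when $\Lambda$ is the ball $B_r$, and put $N_{p,r}(w)=\mathbb E\log\mu_r(c_o)$.

### 4.1 Fixed radius

**Lemma 4.1** If $w\ne w^*$, then $N_{p,r}(w^*)-N_{p,r}(w)$ is bounded below by a positive number that does not depend on $r\ge1$.

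*Proof.* At $w^*$, the marginal $\mu_r$ is the true posterior of $c_o$. The difference is therefore an expected KL divergence. With positive probability, all neighbors of $o$ are observed and have the same label. That label then has marginal $e^{dw}/(e^{dw}+m-1)$ for every $r$, and this is strictly increasing in $w$. ∎

**Theorem 4.1** For every $p$ and $r\ge1$, $\hat w_r\to w^*$ in probability. Let $S$ be the set of unobserved nodes whose pruned confidence at $\hat w_r$ is at least $\sigma<1$. Then w.h.p. the predictions on $S$ contain at most $(1-\sigma)|S|+o(n)$ errors. If $\lambda_*=(d-1)\theta_*^2>1$ and $r$ is large enough in terms of $p$, then w.h.p. $S$ contains at least a fraction $1-\frac1{\lambda_*(1-\sigma)}$ of the unobserved nodes.

*Proof.* By (G1), $\mathrm{NCL}_r/n\to pN_{p,r}$ uniformly, so Lemma 4.1 gives the first claim. There are finitely many patterns of observed labels in $B_r$. On each pattern, the empirical law of the root label and the fitted marginal converge to the same posterior. This gives the second claim.

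The third is the usual second moment argument [6, 12]. Fix a label $\ell$ and put $\xi_v=m\mathbf 1[c_v=\ell]-1$, so that $\mathbb E\xi_u\xi_v=(m-1)\theta_*^{\operatorname{dist}(u,v)}$. Let $Y$ be the sum of $\xi_v$ over the observed nodes among the $M=d(d-1)^{r-1}$ nodes at depth $r$. Then

$$\mathbb EY\xi_o=(m-1)pM\theta_*^r,\qquad \mathbb EY^2\le(m-1)\Bigl(pM+p^2M^2\theta_*^{2r}\sum_{j\ge0}\lambda_*^{-j}\Bigr).$$

By Cauchy–Schwarz, $\liminf_r\mathbb E(m\mu_r(\ell)-1)^2\ge(m-1)(1-1/\lambda_*)$ at $w^*$. Since $\max_\ell\mu_r(\ell)\ge\sum_\ell\mu_r(\ell)^2$, the mean confidence exceeds $1-1/\lambda_*$ for large $r$. Markov's inequality finishes the proof. ∎

### 4.2 Growing radius

For the full model we need estimates that are uniform in $r$. They hold for $w\le w_1$. Fix $\lambda$ with $(d-1)\theta_1<\lambda<1$.

**Lemma 4.2** For small $p$, with suprema taken over $w\le w_1$ and finite $\Lambda$,

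$$\mathbb E\sup\|\mu_\Lambda-1/m\|\le Cp,\qquad \mathbb E\sup_{\Lambda\supseteq B_r}\|\mu_\Lambda-\mu_r\|\le Cp\lambda^r .$$

*Proof.* Write the marginal of $v$ in its own subtree as $(1+g_v)/m$. If $v$ is unobserved and has children $v_i$, then $g_v=\Phi(\theta g_{v_1},\theta g_{v_2},\dots)$. Here $1+\Phi(h_1,h_2,\dots)$ is the entrywise product $\prod_i(1+h_i)$, scaled to have sum $m$. A child outside $\Lambda$ contributes $0$.

The map $\Phi$ is smooth on the relevant compact convex set, and it equals $h_i$ when the other arguments vanish. Hence

$$\|\partial_i\Phi\|\le1+C\sum_{j\ne i}\|h_j\|.\tag{5}$$

Let $A_v$ be the supremum of $\|g_v\|$ over $w$, $\Lambda$ and all labelings. It depends only on the part of $\mathcal O$ in the subtree of $v$, so siblings have independent values. By (5),

$$A_v\le m\mathbf 1[v\in\mathcal O]+\theta_1\sum_i\Bigl(1+C\sum_{j\ne i}A_{v_j}\Bigr)A_{v_i}.$$

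Since $(d-1)\theta_1<1$, induction on the height of $\Lambda$ gives $\mathbb EA_v\le Cp$ for small $p$.

Now take two subtrees containing $B_r$. Their messages at a node $v$ of depth $r$ differ by at most $2A_v$. By (5) and independence, each level upwards multiplies the expected supremum of the difference by at most $(d-1)\theta_1(1+Cp)\le\lambda$. The root, which has $d$ children, costs one more constant factor. ∎

Thus $N_p=\lim_rN_{p,r}$ exists and is continuous on $[0,w_1]$, with $N_p(0)=-\log m$.

**Lemma 4.3** Let $p$ be small. If $w^*\le w_c$, then $w^*$ is the unique maximizer of $N_p$ on $[0,w_1]$. If $w^*>w_c$, then $N_p$ is strictly increasing there.

*Proof.* The first claim follows from Lemma 4.1. For the second, give each edge its own parameter $\theta_e$, so that $\partial_\theta=\sum_e\partial_{\theta_e}$.

Suppose $e$ leads to a node $v$ at depth $t$. Then $|\partial_{\theta_e}\log\mu_r(c_o)|$ is at most $CA_v\theta_1^{t-1}$ times a product of $t$ factors $1+C\sum A_{v'}$. Each sum runs over the siblings of one node on the path to $v$. These factors and $A_v$ are independent. The edges at depth $t$ therefore contribute at most $Cp\lambda^t$ to $|\partial_\theta N_{p,r}|$.

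The contribution of the edges of depth at most $t_0$ is a Lipschitz function of the messages at depth $t_0$, with a constant depending on $t_0$. By the proof of Lemma 4.2, replacing the radius $r$ by $r_0\in(t_0,r]$ changes its mean by at most $C(t_0)p\lambda^{r_0-t_0}$. Choose $t_0$ and then $r_0$ large. This makes $|\partial_\theta N_{p,r}-\partial_\theta N_{p,r_0}|/p$ as small as we wish, uniformly over $r\ge r_0$ and small $p$.

Finally, $N_{p,r_0}$ is a polynomial in $p$ whose linear term comes from patterns with one observed node. If that node is at depth $t$, its label has root marginal $(1+(m-1)\theta^t)/m$, and it equals $c_o$ with probability $(1+(m-1)\theta_*^t)/m$. Hence, up to an error of at most $C(r_0)p^2$,

$$\partial_\theta N_{p,r_0}=p\sum_{t=1}^{r_0}d(d-1)^{t-1}\,t\theta^{t-1}\,\frac{(m-1)(\theta_*^t-\theta^t)}{(1+(m-1)\theta^t)(1-\theta^t)} .$$

Since $\theta\le\theta_1<\theta_*$, all summands are nonnegative and the first is bounded away from zero. So for small $p$, $\partial_\theta N_{p,r}\ge p/C$ for all $r\ge r_0$. Let $r\to\infty$. ∎

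## 5. THE FULL MODEL

We proceed in stages. We find the phases of $P_w$, decide which phase survives conditioning on the labels, and then analyze each phase. Readers interested only in the outcome can skip to Section 6.

Fix $\epsilon\in(0,K)$ and put $w_\pm=w_c+(K\pm\epsilon)p$. We choose further constants in the order $\eta,\zeta,s,\delta,p$. The radius $s$ is sufficiently large, and each of the others is sufficiently small, in terms of those before it.

For $0\le j\le m$, let $T^j$ be the law of the tree carrying two independent Markov chains: $c$ with edge law $Q$, and $x$ with edge law $\nu^j$. Let $\Omega_j$ be the set of $x\in[m]^V$ for which the empirical law of radius-$s$ balls marked by $(c,x)$ is within total variation $\delta$ of its law under $T^j$. These sets are disjoint and do not depend on $\mathcal O$.

### 5.1 No observed labels

**Lemma 5.1** There is $\kappa>0$, independent of $p$, such that w.o.p., for all $w$, we have $\log Z(w)=n\phi(w)+o(n)$ and

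$$P_w\Bigl(x\notin\bigcup_{j=0}^m\Omega_j\Bigr)\le e^{-\kappa n},\qquad P_w(\Omega_0)\le e^{-n\min\{\Delta(w),\kappa\}+o(n)}.$$

*Proof.* Given $x$, let $\pi_a$ be its empirical law on $V_a$. Let $\nu_{aa'}$ be its empirical law on the directed edges from $V_a$ to $V_{a'}$. Call $\tau=(\nu_{aa'})$ the type of $x$. By Stirling's formula, the expected total weight of the labelings of type $\tau$ is $n^{O(1)}e^{nI(\tau)}$, where

$$I(\tau)=\frac d2\sum_{a,a'}Q(a,a')\bigl(H(\nu_{aa'})+w\operatorname{tr}\nu_{aa'}\bigr)-\frac{d-1}m\sum_aH(\pi_a).$$

We bound $I$ by the argument that shows positivity of Sinkhorn divergences [7]. Let $B(\ell,\ell')=e^{w\mathbf 1[\ell=\ell']}$. Let $\nu_a$ maximize $H(\nu)+w\operatorname{tr}\nu$ among laws with both marginals equal to $\pi_a$. It depends continuously on $\pi_a$ and has the form $h_a(\ell)B(\ell,\ell')h_a(\ell')$ with $h_a^\top Bh_a=1$. Let $\tilde\nu_{aa'}(\ell,\ell')\propto h_a(\ell)B(\ell,\ell')h_{a'}(\ell')$. Expanding the divergences gives

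$$I(\tau)=\frac1m\sum_a\Psi_w(\nu_a)+\frac d2\sum_{a,a'}Q(a,a')\Bigl[\log h_a^\top Bh_{a'}-\mathrm{KL}(\nu_{aa'}\|\tilde\nu_{aa'})\Bigr].\tag{6}$$

For $w>0$ the matrix $B$ is positive definite. So $h_a^\top Bh_{a'}\le1$, with equality only if $h_a=h_{a'}$. By (F1), $I(\tau)\le\phi(w)$, with equality only if all the $\nu_{aa'}$ equal the same $\nu^j$. This also holds at $w=0$, where the maximizer is unique.

By compactness, the types outside a small neighborhood of these $m+1$ types have $I\le\phi-2\kappa$, uniformly in $w$. Now fix $x$ and condition on a type inside that neighborhood. The graph is then a pairing model with $m^2$ classes. By (G1), $x$ lies in the corresponding $\Omega_j$ except with exponentially small probability. Markov's inequality and (F2) give the first two claims, after decreasing $\kappa$.

For $x\in\Omega_0$, every $\nu_a$ is close to $\nu^0$. If $w>w_1$, then (6) gives $I\le\phi-\kappa$. If $w\le w_1$, it gives $I\le\phi_0$, because $\nu^0$ is then a uniform local maximum of $\Psi_w$.

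To check this, perturb $\nu^0$ by a symmetric mean-zero density $f$, and put $g=\mathbb E[f\mid\ell]$. Cauchy–Schwarz against $g(\ell)+g(\ell')$ gives $\mathbb Eg^2\le\frac{1+\theta}2\mathbb Ef^2$. The Hessian $-\frac d2\mathbb Ef^2+(d-1)\mathbb Eg^2$ is therefore negative definite when $(d-1)\theta<1$. ∎

Let $\rho_v$ be the law of $x_v$ under $P_w$ given the labels at distance at least $s$ from $v$. It is a function of $x$. For $x\in\Omega_j$ with $j\ge1$, call $v$ *atypical* if $\|\rho_v-\pi^j\|>\eta$. The next lemma is a uniform version of the known non-reconstruction property of the ordered phase [3].

**Lemma 5.2** If $w\ge w_c$ and $j\ge1$, every $x\in\Omega_j$ has at most $\zeta n$ atypical nodes.

*Proof.* On the tree, let $b_s$ be the root probability of a label $\ell\ne j$ when all nodes at depth $s$ have label $j$. The map (2) is increasing, so its iterates from $\infty$ decrease to $z$. Hence $b_s\uparrow\pi^j(\ell)$, uniformly in $w$ by Dini's theorem.

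By (F3), any other boundary labeling conditions the wired random-cluster measure on a decreasing event. By the FKG inequality, this can only raise the probability that the root is cut off from the boundary. Thus $\rho_o(\ell)\ge b_s$ for every boundary labeling.

Under $T^j$ we have $\mathbb E\rho_o(\ell)=\pi^j(\ell)$. So $\mathbb E|\rho_o(\ell)-\pi^j(\ell)|\le2(\pi^j(\ell)-b_s)$ for each $\ell\ne j$. For large $s$, the root is atypical with probability at most $\zeta/2$. Take $\delta\le\zeta/2$. ∎

### 5.2 With observed labels

Let $\mathcal O'$ consist of the observed nodes with no other observed node within distance $2s$. W.o.p., $|\mathcal O\setminus\mathcal O'|\le\eta pn$, and $k_a=|\mathcal O\cap V_a|=pn/m+o(n)$ for every $a$. In particular, $P_w(\mathcal C)\ge b^k\ge b^{2pn}$.

**Lemma 5.3** W.o.p. the following bounds hold, each up to a factor $e^{O(\eta)pn}$.

1. $P_w(\mathcal C\cap\Omega_0)\le m^{-k}e^{-n\min\{\Delta(w),\kappa\}}$ for all $w$.
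2. $P_w(\mathcal C\cap\Omega_j)\le m^{-k}e^{-pn\Gamma(w)}$ for all $w$ and $j\ge1$.
3. $P_w(\mathcal C)\ge m^{-k}e^{-n\Delta(w)}$ for $w\le w_1$.
4. $P_w(\mathcal C)\ge m^{-k}e^{-pn\Gamma(w)}$ for $w\ge w_c+Kp/2$.

*Proof.* Condition on $G$ and on the counts $k_a$. A fixed $x\in\Omega_j$ belongs to $\mathcal C$ with probability at most $\prod_a(\pi^j(a)+m\delta)^{k_a}$. Markov's inequality with a factor $e^{\sqrt n}$, together with Lemma 5.1, gives parts 1 and 2.

For part 3, the sum in (3) is at least the $\mathbb P_\theta$-probability that no two observed nodes are connected. By Harris's inequality this is at least $\prod_{i\in\mathcal O}\mathbb P_\theta(i\not\leftrightarrow\mathcal O-i)$. Every factor is at least $(1-\theta_1)^d$. For $i\in\mathcal O'$, the factor is at least $1-d(d-1)^{s-1}\theta_1^s\ge1-\eta$. Now divide (3) by $Z(w)$.

For part 4, the balls of radius $s$ around the nodes of $\mathcal O'$ are disjoint. By the Markov property,

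$$P_w(\mathcal C)\ge b^{|\mathcal O\setminus\mathcal O'|}\,E_w\prod_{i\in\mathcal O'}\rho_i(c_i)\ge b^{\eta pn}\,E_w\prod_{i\in\mathcal O}\rho_i(c_i).$$

Lemma 5.1 and symmetry give $P_w(\Omega_1)\ge1/(2m)$. By Jensen's inequality, the logarithm of the last expectation is at least

$$-\log(2m)+\sum_{i\in\mathcal O}E_w[\log\rho_i(c_i)\mid\Omega_1].$$

The summands are bounded and do not depend on $\mathcal O$. By Lemma 5.2, their average over all nodes is $-\log m-\Gamma(w)+O(\eta)$. Hoeffding's inequality completes the proof. ∎

**Corollary 5.1** W.o.p., all but an exponentially small part of $P_w(\cdot\mid\mathcal C)$ lies in $\Omega_0$ when $w\le w_-$, and in $\Omega_1\cup\dots\cup\Omega_m$ when $w\ge w_+$.

*Proof.* The labelings outside all the phases are negligible, since $e^{-\kappa n}/b^{2pn}$ is exponentially small. By (4), $\Delta(w_c+tp)=Ltp+o(p)$ for bounded $t\ge0$, and $\Gamma(w_c)=KL$. Also $\Delta(w)\ge(w-w_c)/C$ on $[w_c,W]$. So for small $p$,

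$$p\Gamma-\Delta\ge L\epsilon p/2\ \text{ on }[0,w_-],\qquad \min\{\Delta,\kappa\}-p\Gamma\ge L\epsilon p/2\ \text{ on }[w_+,W].$$

In the first case compare parts 2 and 3 of Lemma 5.3. In the second compare parts 1 and 4. ∎

### 5.3 The disordered phase

Below $w_-$, the objectives vary by only order $p^2n$, so an error of $\delta n$ is far too large. We now show that the tree calculation is asymptotically exact in this range.

**Lemma 5.4** For small $p$ and every $\xi>0$, there is $R$ such that w.h.p., for all $w\le w_-$, the expected number of nodes in clusters of size at least $R$ under (F3) is at most $\xi n$.

*Proof.* Let $\chi=(d-1)^{d-1}/(d-2)^{d-2}$. At most $2\chi^t$ subtrees with $t$ nodes pass through a given node. Indeed, each lifts to the regular tree, where it is the root cluster of $\mathbb P_{1/(d-1)}$ with probability at least $\chi^{-t}/2$. Since $\theta_1<1/(d-1)$,

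$$\sup_{\theta\le\theta_1}\chi\,\theta(1-\theta)^{d-2}<1.\tag{7}$$

Fix a small $\iota>0$ and take $\gamma$ from (G2). Choose $R_0\ge1/\iota$ so that on the tree, the root cluster of $\mathbb P_{\theta_1}$ has at least $R_0$ nodes with probability at most $\gamma/2$. These constants depend only on $m,d,\theta_1$, so we may assume $s\ge R_0$ and $\delta\le\gamma/4$.

*Step 1: a rough bound.* Let $U$ be the union of the clusters with at least $R_0$ nodes. Under $T^0$, the rule in (F3) produces exactly $\mathbb P_\theta$. So for $x\in\Omega_0$, the conditional mean of $|U|$ is at most $3\gamma n/4$. One edge changes $|U|$ by at most $2R_0$. By bounded differences and Corollary 5.1, $|U|\le\gamma n$ except with exponentially small probability.

*Step 2: the probability of a large piece.* For $R\ge R_0$, let $A$ be the union of the components of $G[U]$ that have at least $R$ nodes. It contains every cluster of size at least $R$. Every other cluster adjacent to $A$ has fewer than $R_0$ nodes. Let $\omega_A$ be the set of open edges in $A$, and let $\mathcal O^+$ be the set of nodes within distance $R_0$ of $\mathcal O$.

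Fix a possible value of $(A,\omega_A)$ with $t=|A|\le\gamma n$. By (G2), $A$ spans at most $(1+\iota)t$ edges, and at least $(1-\iota)t$ of them are open. At least $(d-2-2\iota)t$ closed edges meet $A$. The factor contributed to (3) by $A$ and the edges meeting it is therefore at most

$$\bigl[\theta^{1-\iota}(1-\theta)^{d-2-2\iota}m^{2\iota}\bigr]^t\,m^{|A\cap\mathcal O|}.$$

Take any configuration outside $A$ that is compatible with $(A,\omega_A)$. Consider all ways to set the edges meeting $A$ in which the edges meeting $A\cap\mathcal O^+$ are closed. No open edge then touches a cluster containing an observed node, since the clusters adjacent to $A$ have fewer than $R_0$ nodes. So $\prod f$ is at least its value on $G-A$. Together these completions contribute a factor of at least $(1-\theta)^{d|A\cap\mathcal O^+|}$.

Sum over the outside configurations and divide. With $M=m(1-\theta_1)^{-d}$, we get

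$$\Pr(A,\omega_A)\le\Bigl[\sup_{\theta\le\theta_1}\theta^{1-\iota}(1-\theta)^{d-2-2\iota}m^{2\iota}\Bigr]^tM^{|A\cap\mathcal O^+|}.\tag{8}$$

The right side does not depend on $w$.

*Step 3: counting.* The set $A$ has at most $n/R$ components. Choosing a root, a size and a spanning tree for each shows that there are at most $e^{h(R)n}\chi^t$ possible sets, where $0<h(R)\to0$ as $R\to\infty$. Given $A$, the set $\omega_A$ omits at most $2\iota t$ of at most $(1+\iota)t$ edges. This leaves $e^{O(\iota\log(1/\iota))t}$ choices. If $D$ bounds the size of a ball of radius $R_0$, then

$$\mathbb E_{\mathcal O}M^{|A\cap\mathcal O^+|}\le(1+pM^D)^{Dt}.$$

Take $\iota$ and then $p$ small. By (7), the sum of the bounds (8) at size $t$ has mean at most $e^{h(R)n-t/C}$. By Markov's inequality, w.h.p. the sizes $2Ch(R)n\le t\le\gamma n$ have exponentially small total probability. Choose $R$ with $2Ch(R)<\xi$. ∎

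**Lemma 5.5** For small $p$, every $\xi>0$ and all large $r$, w.h.p.

$$\sup_{w\le w_-}\frac1n\sum_u\|\mu_u-\mu_{u,r}\|\le\xi .$$

Consequently, $\mathrm{NCL}(w)/n\to pN_p(w)$ in probability, uniformly on $[0,w_-]$.

*Proof.* For all but $o(n)$ nodes $u$, the ball of radius $r+R$ is a tree. For such a node, apply (F3) with observed set $\mathcal O-u$, and reveal all clusters that contain a node at distance at least $r+R$ from $u$. The weights factor over clusters. So the remaining nodes follow the same conditioned model on the subgraph they induce.

If no revealed cluster meets $B_r(u)$, then $x_u$ has conditional law $\mu_\Lambda$ for some subtree $\Lambda\supseteq B_r(u)$. By Lemma 4.2 and (G1), this case contributes at most $Cp\lambda^r+o(1)$ to the average.

Otherwise, some node of $B_r(u)$ lies in a cluster of size at least $R$, and this remains true after the edges at $u$ are closed. Closing those edges and restoring the observation at $u$, if there is one, decreases the weight by at most a constant factor. This map is at most $2^d$-to-one, and the normalizer does not increase. By Lemma 5.4, the average probability of this case is as small as we wish for large $R$.

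The last claim follows from (G1), since all the marginals are at least $b$. ∎

### 5.4 The ordered phase

**Lemma 5.6** W.o.p., $\mathrm{NCL}(w)\le-pn\bigl(\log m+\Gamma(w)/2\bigr)$ for all $w\ge w_+$.

*Proof.* For $i\in\mathcal O'$ we have the leave-one-out identity $1/\mu_i(c_i)=E_w[1/\rho_i(c_i)\mid\mathcal C]$ (compare [10]). It holds because $\mathbf 1[x_i=c_i]/\rho_i(c_i)$ has mean one given the other observed labels. By Jensen's inequality,

$$\mathrm{NCL}(w)\le E_w\Bigl[\sum_{i\in\mathcal O'}\log\rho_i(c_i)\,\Big|\,\mathcal C\Bigr].$$

Fix $x\in\Omega_j$ with $j\ge1$. By Lemma 5.2, the probability that $\mathcal O$ contains at least $\eta pn$ atypical nodes is at most $(e\zeta/\eta)^{\eta pn}$. For small $\zeta$ this is at most $b^{3pn}$. So w.o.p. the labelings with this property have $P_w$-mass at most $e^{\sqrt n}b^{3pn}$, which is negligible compared with $P_w(\mathcal C)$.

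For every other $x\in\Omega_j$, the sum equals

$$\sum_ak_a\log\pi^j(a)+O(\eta)pn=-pn\bigl(\log m+\Gamma(w)+O(\eta)\bigr).$$

Corollary 5.1 completes the proof. ∎

**Lemma 5.7** Let $w\in[w_+,W]$ be independent of $\mathcal O$ given $G$. Then w.h.p. there is $j\ge1$ with $P_w(\Omega_j\mid\mathcal C)=1-o(1)$.

*Proof.* Condition on $G$, $w$ and $\mathcal O\setminus V_1$, and order $V_1$ at random. Let $\mathcal O_t$ consist of $\mathcal O\setminus V_1$ and the first $t$ nodes of $V_1$, and let $\mathcal C_t$ be the corresponding event. We may take $\mathcal O=\mathcal O_T$ for an independent binomial $T$.

W.h.p., $T$ lies in the window $|t-pn/m|\le\sqrt{n\log n}$. Each value in this window has probability $n^{-O(1)}$, so Corollary 5.1 holds w.o.p. for all these sets $\mathcal O_t$.

Let $X_t$ be the log-odds of $\Omega_1$ given $\mathcal C_t$. If $v$ is the next node, then

$$X_{t+1}-X_t=\log\frac{P_w(x_v=1\mid\mathcal C_t,\Omega_1)}{P_w(x_v=1\mid\mathcal C_t,\Omega_1^c)}.$$

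On $\Omega_1\cup\dots\cup\Omega_m$, membership in $\Omega_1$ is decided by whether label 1 has a majority outside $B_s(v)$. Suppose $|X_t|\le n^{3/4}$, so that exponentially small events can be ignored under both conditionings. Then both probabilities above are at least $b/2$.

If moreover $v$ is at distance at least $s$ from $\mathcal O_t$, the two probabilities equal the corresponding conditional means of $\rho_v(1)$, up to $o(1)$. By Lemma 5.2, these are within $O(\eta)$ of $\pi^1(1)$ and $\pi^2(1)$ on average over $v$. Since $\pi^1(1)/\pi^2(1)\ge(m-1)^2\ge4$, the increments are bounded and have conditional mean at least one.

Start at the first time in the window when $|X_t|\le n^{1/8}$, if there is one. From then on, bounded increments keep $|X_t|\le n^{3/4}$ throughout the window. By Azuma's inequality, w.o.p. $X_t>n^{1/8}$ at all times that are at least $n^{1/4}$ steps later.

The variable $T$ takes each value with probability $O(n^{-1/2})$. Hence $|X_T|>n^{1/8}$ w.h.p., and $P_w(\Omega_1\mid\mathcal C)$ is either $o(1)$ or $1-o(1)$. The same holds for each $\Omega_j$ with $j\ge1$, and these probabilities sum to $1-o(1)$. ∎

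## 6. WHAT THE OBJECTIVES LEARN

### 6.1 The trained weights

**Theorem 6.1** There is $p_0>0$ such that, for every fixed $p<p_0$,

$$\hat w_{\rm JL}\to\min\{w^*,w_c\}\quad\text{in probability}.$$

*Proof.* Take $\epsilon=K/2$ and consider three ranges of $w$.

Let $w\le w_c$. Adding a node $u$ to $\mathcal O$ changes JL by $\log\mu_u(c_u)$. Hence $\frac{d}{dp}\mathbb E\,\mathrm{JL}(w)=\sum_u\mathbb E\log\mu_u(c_u)$, a form of the relation between marginal likelihood and cross-validation [8]. Lemma 5.5 applies at every density $q\in(0,p]$. Bounded convergence and (G1) give

$$\mathrm{JL}(w)/n\to J(w)=\int_0^pN_q(w)\,dq .$$

The convergence is uniform, because $\mathrm{JL}/n$ is $d/2$-Lipschitz. By Lemma 4.3, the unique maximizer of $J$ on $[0,w_c]$ is $\min\{w^*,w_c\}$.

Let $w_c\le w\le w_-$. The derivative of $\log\bigl(Z(w)P_w(\mathcal C)\bigr)$ is $E_w[F\mid\mathcal C]$. By Corollary 5.1, this is at most $n(\phi_0'(w)+d\delta/2)+o(n)$. Since $\log Z=n\phi+o(n)$,

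$$\frac{\mathrm{JL}(w)-\mathrm{JL}(w_c)}n\le-\Delta(w)+\frac{d\delta}2(w-w_c)+o(1)\le-\frac L2(w-w_c)+o(1).$$

Let $w\ge w_-$. Here $\Delta(w)\ge p/C$. Lemma 5.1 and parts 1 and 2 of Lemma 5.3 give $\mathrm{JL}(w)/n\le-p\log m-p/C$. This is less than $J(0)=-p\log m$. ∎

**Theorem 6.2** If $w^*\le w_c$, then $\hat w_{\rm NCL}\to w^*$ in probability for every small fixed $p$. If $w^*>w_c$, then for every $\epsilon>0$ and every sufficiently small fixed $p$, w.h.p.

$$|\hat w_{\rm NCL}-w_c-Kp|\le2\epsilon p .$$

*Proof.* We may assume $\epsilon<K$. By Lemma 5.6, every $w\ge w_+$ scores less than $\mathrm{NCL}(0)=-k\log m$. So $\hat w_{\rm NCL}<w_+$. By Lemma 5.5, $\mathrm{NCL}/n\to pN_p$ uniformly on $[0,w_-]$. If $w^*>w_c$, this limit is strictly increasing by Lemma 4.3. Then $\hat w_{\rm NCL}\ge w_--o(1)$, which proves the second claim.

Suppose $w^*\le w_c$. By Lemma 4.3, it remains to exclude the window $(w_-,w_+)$. There $P_w(\cdot\mid\mathcal C)$ is a mixture of the disordered and ordered phases, up to exponentially small mass. The leave-one-out identity with radius one gives $1/\mu_i(c_i)=E_w[Y_i\mid\mathcal C]$, where $Y_i=1/P_w(x_i\mid x_{V-i})$. By concavity of the logarithm, $\mathrm{NCL}(w)$ is at most the corresponding mixture of the scores

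$$-\sum_{i\in\mathcal O}\log E_w[Y_i\mid\mathcal C,\Omega],\qquad \Omega=\Omega_0\ \text{ or }\ \Omega=\Omega_1\cup\dots\cup\Omega_m .$$

These scores are nonpositive, so a phase of mass less than $1/n$ may be dropped at a cost of $O(1)$. For a remaining phase, membership is decided by the label frequencies outside any fixed ball, up to exponentially small probability. So the Markov property holds within the phase, up to $o(1)$.

In the ordered phase we may therefore replace $Y_i$ by $1/\rho_i(c_i)$ for $i\in\mathcal O'$. The proof of Lemma 5.6 then bounds the score by $-pn(\log m+\Gamma(w)/2)$.

In the disordered phase, Step 1 of Lemma 5.4 holds directly. Steps 2 and 3 used only $w\le w_1$ and gave exponentially small bounds, so they survive the conditioning. Reveal clusters as in Lemma 5.5, now keeping $i$ observed. If no revealed cluster meets $B_r(i)$, the conditional mean of $Y_i$ is $1/\mu_\Lambda(c_i)$. So the score is $pnN_p(w)+o(n)$.

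Both scores fall below $pnN_p(w^*)$ by a positive multiple of $n$. This excludes the window. ∎

### 6.2 Selective predictions

**Theorem 6.3** Fix $\epsilon\in(0,K)$ and a sufficiently small $p$. With exact inference on the full graph, the following hold w.h.p.

1. For all $w\le w_-$, and in particular for $\hat w_{\rm JL}$, at most $Ck/(\sigma-1/m)$ nodes have confidence at least $\sigma$, for every $\sigma>1/m$.
2. If $w\in[w_+,W]$ is independent of $\mathcal O$ given $G$, then all but $\epsilon n$ nodes receive the same prediction, with confidence at least $1-1/m-\epsilon$. In particular, at most $(1/m+\epsilon)n$ predictions are correct.

*Proof.* Lemmas 4.2 and 5.5 give $\sum_u\|\mu_u-1/m\|\le Ck$, which implies part 1.

For part 2, take $j$ from Lemma 5.7. If $u$ is at distance at least $s$ from $\mathcal O$, then $\mu_u=E_w[\rho_u\mid\mathcal C]$. By Lemma 5.2, the average of $\|\mu_u-\pi^j\|$ over all nodes is $O(\eta)$. By (F1) and (4), $\pi^j(j)\ge1-1/m$. Markov's inequality gives the claim for small $\eta$. ∎

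When $w^*>w_c$, part 2 applies to $w^*$ itself. So exact inference fails at the very weight for which pruned inference is calibrated. It also applies to the weight learned by NCL.

**Corollary 6.1** Let $w^*>w_c$ and $0<\alpha<1$. Train by NCL at a sufficiently small density $p$, and deploy on the same network with a fresh sample of labels of density $\alpha p$. Then the conclusion of Theorem 6.3(2) holds.

*Proof.* Choose $\epsilon$ so small that $K-2\epsilon\ge\alpha(K+\epsilon)$. By Theorem 6.2, w.h.p. $\hat w_{\rm NCL}\ge w_c+(K+\epsilon)\alpha p$. Given $G$, this weight is independent of the fresh sample. ∎

## 7. CONCLUSION AND FUTURE WORK

On a regular network with strong communities and few labels, exact likelihood training returns a phase transition point instead of the homophily. JL stops where the MRF orders, and NCL stops where the conditioned MRF orders. Pruned NCL recovers the homophily, and it does so in a regime where it is a poor approximation to exact NCL. This gives the mini-graphs of [2] a statistical justification in addition to their computational one.

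Our results concern one edge weight, global maximization, exact inference and equal communities, and we have not quantified $p_0$. They suggest a mechanism for the miscalibration observed in [2], but do not establish that it caused it. We have also not described exact deployment on the training labels at $\hat w_{\rm NCL}$ itself. It would be interesting to treat two labels, where the transition is continuous, and heavy-tailed degrees, where a dense core may set the learned weight for the whole network.
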